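# Limits of Set Erosion for High-Dimensional Stochastic Systems via Lifted Tubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far set erosion can be improved by an error-free verifier that knows a matrix measure bound $c$, a noise bound $\sigma$, and the drift along finitely many curves, called probes. We work in continuous time and large dimension $n$, with a fixed horizon, one initial state, and risk level $\delta\le1/2$ with $\log(1/\delta)=O(n)$. The drift under verification has a dimension-free Lipschitz constant, has size $O(\sigma\sqrt n)$ at the initial state, and meets the bound $c$ with fixed slack. To each such drift we attach a deterministic control system with one extra state. Its reachable tube is the threshold for certification, up to an arbitrarily small multiple of $\sigma\sqrt n$. If the tube clears $M$ convex obstacles, with $M$ subexponential, then $O(Mn^2)$ probes certify safety. If it penetrates the unsafe set, every certificate needs $e^{\Omega(n)}$ probes. The tube lies inside the probabilistic tube of Liu, Jafarpour and Chen, and can be an arbitrarily small fraction of it. Nevertheless, subexponentially many probes cannot reduce their optimized radius by any fixed factor in general, even for a linear system and a single half-space.

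## I. Introduction

A stochastic system is considered safe when its trajectory stays in a prescribed set with probability at least $1-\delta$. Set erosion establishes this by checking the noise-free trajectory against a shrunken safe set. Its usefulness depends on how much shrinking is needed.

Liu, Jafarpour and Chen [1] obtained an erosion depth of order $\sigma\sqrt{n+\log(1/\delta)}$ from bounds on the matrix measure of the drift and on the noise. Their probabilistic tube builds on the single-time estimate of [2] and was extended to time-varying metrics in [3]. As a bound on the *norm* of the deviation, this order is attained by linear systems [2]. For additive isotropic noise, Pham, Mallein and Slotine [4] give a direct comparison with the Ornstein–Uhlenbeck process.

Tightness in norm does not settle the verification problem. Obstacles are typically half-spaces or other convex sets, and a linear system needs no $\sqrt n$ margin to avoid a half-space at a given time. Moreover, a verifier can simulate many deterministic trajectories [5], or evaluate the drift wherever it likes. It is natural to hope that this information removes most of the erosion.

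In this paper, we identify how much it removes, for each system satisfying Assumption 1 below. We introduce a deterministic *lifted system*, whose state is a mean and a scalar variance. Noise supplies variance, and the mean can leave the deterministic flow only by spending it. The reachable means form the *lifted tube*. We prove three results for fixed horizons.

1. If a closed convex obstacle misses the lifted tube at some time, then $2n+2$ probes certify that its probability at that time is below $\delta$ (Theorem 1).
2. Let $n$ be large and $\log(1/\delta)=O(n)$. For every point of the tube and every subexponential family of probes, some system that is indistinguishable on those probes comes close to that point with probability above $\delta$, for $\delta\le1/2$ (Theorem 2).
3. In the same regime, and for subexponentially many convex obstacles, the lifted tube separates trajectory-level certificates of size polynomial in $n$ and the number of obstacles from those of exponential size (Theorem 3).

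These statements concern error-free certificates based on values of the drift. They do not restrict Monte Carlo methods, which may err, or methods that use a symbolic model.

Exponential worst-case lower bounds for deterministic algorithms are classical in integration [6] and volume computation [7]. Related bounds are known for SDE quadrature [8] and sampling-based reachability [9]. To our knowledge, the threshold for an individual system has not been located before.

Several of our ingredients are borrowed. The price of moving the mean is the gap of the Fitzpatrick function [10], which was used for stochastic equations in [12]. Averaging the monotonicity inequality is the transportation formula of [11]. Conditioning on a convex set follows Csiszár [13], and extending a monotone map through a nonexpansive one follows Minty [14].

Section II formulates the problem, and Section III recalls existing bounds and tools. Sections IV and V prove the upper and lower bounds. Section VI applies them to safety verification, and Section VII gives a numerical example.

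*Notations.* The Euclidean norm is $\|\cdot\|$. The closed ball of radius $r$ about $x$ is $\mathcal B(r,x)$, and $\mathcal B(r)=\mathcal B(r,0)$. The Minkowski sum and difference are $\oplus$ and $\ominus$. We write $a_+=\max\{a,0\}$, and $\varphi^*$ for the convex conjugate of $\varphi$.

## II. Safety Certification of Nonlinear Stochastic Systems

### A. Nonlinear Stochastic Dynamics

Consider
$$dX_t=f(X_t,t)\,dt+g_t(X_t)\,dW_t,\qquad X_0=x_0\in\mathbb R^n,\quad t\le T.\tag{1}$$
A fixed deterministic disturbance is absorbed into the time argument. The noise-free trajectory from $x_0$ is $x_t$.

Coefficients are always Borel, Lipschitz in $x$ uniformly in $t$, and bounded at $x_0$. The diffusion coefficient is *admissible* if $g_tg_t^\top\preceq\sigma^2I_n$. The class $\mathcal F_c$ consists of the drifts with
$$\langle f(x,t)-f(y,t),x-y\rangle\le c\|x-y\|^2\quad\text{for all }x,y,t.\tag{2}$$
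For differentiable drifts, this is the condition $\mu(D_xf)\le c$ of [1]. The natural unit of length is $\rho=\sigma\sqrt n$.

**Assumption 1.** There are $\gamma,K>0$ such that the drift under verification belongs to $\mathcal F_{c-\gamma}$, is $K$-Lipschitz in $x$, and satisfies $\|f(x_0,t)\|\le K\rho$.

The verifier is given $c$ and $\sigma$, but not $\gamma$ or $K$. The slack $\gamma$ may be arbitrarily small.

### B. Certificates

The system is *safe on a Borel set $\mathcal C$ with $1-\delta$ guarantee* if $\mathbb P(X_t\in\mathcal C,\ \forall t\le T)\ge1-\delta$.

**Definition 1 (Certificate).** A *probe* is a Borel map $q:[0,T]\to\mathbb R^n$. A drift $\tilde f\in\mathcal F_c$ is *consistent* with a family $Q$ of probes if
$$\tilde f(q_t,t)=f(q_t,t)\quad\text{for all }q\in Q,\ t\le T.$$
The family $Q$ is a *certificate* for $(\mathcal C,\delta)$ if every consistent drift, with every admissible diffusion coefficient, is safe on $\mathcal C$ with $1-\delta$ guarantee.

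Sample points and simulated deterministic trajectories are probes. Suppose an algorithm chooses probes adaptively and never accepts an unsafe system. If it accepts $f$, its probes form a certificate, because it would run identically on every consistent drift.

**Problem 1.** Given $f$ and $\delta$, determine which safe sets have certificates of subexponential size.

## III. Certification via Probabilistic Tube

### A. Set Erosion as a One-Probe Certificate

For $\varepsilon\in(0,1)$, put
$$s_t^2=\sigma^2\int_0^te^{2cs}ds,\qquad \varepsilon_1=\frac{-\log(1-\varepsilon^2)}{\varepsilon^2},\qquad\varepsilon_2=\frac2{\varepsilon^2}.$$

**Proposition 1 ([1, Theorems 2 and 3]).** For $f\in\mathcal F_c$ and admissible $g$, we have $\mathbb P(\|X_t-x_t\|\le r_t,\ \forall t\le T)\ge1-\delta$ with
$$r_t=e^{c(t-T)}s_T\sqrt{\varepsilon_1n+\varepsilon_2\log(1/\delta)}.$$
If $c<0$ and $\Delta\in(0,T)$, the same holds with
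$$r_t=(s_t+e^{-c\Delta}s_\Delta)\sqrt{\varepsilon_1n+\varepsilon_2\log\tfrac{2T}{\delta\Delta}}.$$

These bounds pass from differentiable drifts to $\mathcal F_c$ by mollification. Set erosion is therefore the certificate $Q=\{x_\cdot\}$. Our benchmark is the optimized radius
$$r^*_{\delta,t}=s_t\min_\varepsilon\sqrt{\varepsilon_1n+\varepsilon_2\log(1/\delta)}=s_t\sqrt{n\chi},\tag{3}$$
where $\chi>1$ solves $n(\chi-1-\log\chi)=2\log(1/\delta)$. The minimum is attained at $\varepsilon^2=1-1/\chi$, as follows from $\log x\le x-1$ at $x=\chi(1-\varepsilon^2)$.

### B. Standard Tools

**(T1) Entropy and drift** (Föllmer; see [15]). If $\mathbb Q$ has finite relative entropy $H$ with respect to Wiener measure, there is an adapted $\phi$ such that $W-\int\phi$ is a $\mathbb Q$-Brownian motion and $H=\frac12\mathbb E_{\mathbb Q}\int\|\phi\|^2$. Conversely, for a Brownian motion $B$ in any filtration and adapted $\phi$, the law of $B+\int\phi$ has relative entropy at most $\frac12\mathbb E\int\|\phi\|^2$.

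**(T2) Extension** [16]. A 1-Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^n$ has a 1-Lipschitz extension to $\mathbb R^n$.

**(T3) Interchange** [17, Theorem 14.60]. Let $\varphi_t(\zeta)$ be measurable in $t$ and continuous in $\zeta$. If $F(\zeta)=\int\varphi_t(\zeta_t)dt$ is finite on a product of $L^p$ spaces, then $F^*(\pi)=\int\varphi_t^*(\pi_t)dt$.

**(T4) Convex hulls** [18, Section X.1.5]. Let $\psi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous, with $\psi(x)/\|x\|\to\infty$. If $\psi^{**}(\pi)<\infty$, then $(\pi,\psi^{**}(\pi))$ is a convex combination of $d+1$ points of the graph of $\psi$.

**(T5) Selection** [19, Theorem III.22]. A product-measurable subset of $[0,T]\times\mathcal Z$, with $\mathcal Z$ Polish and nonempty sections, has a Lebesgue-measurable selection.

## IV. Lifted Tube of Stochastic Systems

### A. The Lifted System

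For $m,p,q\in\mathbb R^n$, define
$$\Gamma_t(m,p;q)=\langle p-f(q,t),m-q\rangle-c\|m-q\|^2,\qquad G_t(m,p)=\sup_q\Gamma_t(m,p;q).$$
Thus $G_t$ is the largest violation of (2) caused by assigning velocity $p$ to the point $m$.

Write $b=p-f(m,t)$ and $d=m-q$. By Assumption 1, $\Gamma_t-\langle b,d\rangle$ lies between $-(K+|c|)\|d\|^2$ and $-\gamma\|d\|^2$. Hence
$$\frac{\|b\|^2}{4(K+|c|)}\le G_t(m,p)\le\frac{\|b\|^2}{4\gamma}.\tag{4}$$

**Definition 2 (Lifted Tube).** A *lifted trajectory* on $[0,\tau]$ has absolutely continuous states $m_t\in\mathbb R^n$, $v_t\ge0$ and square-integrable inputs $p_t,u_t\in\mathbb R^n$, $a_t\ge0$. It satisfies $m_0=x_0$, $v_0=0$ and, almost everywhere,
$$\dot m=p+u,\qquad \tfrac12\dot v\le cv+\tfrac12\rho^2+a\sqrt v-G_t(m,p).\tag{5}$$
Its *cost* is $\frac1{2\sigma^2}\int_0^\tau(\|u\|^2+a^2)dt$. Let $\mathcal E_\tau(\Lambda)$ be the set of endpoints $m_\tau$ of lifted trajectories with cost at most $\Lambda$. The *lifted tube* at level $\delta$ is $\mathcal E_{\delta,t}=\mathcal E_t(\log(1/\delta))$, $t\le T$.

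The lifted tube contains conditional means of $X_t$. It need not contain typical sample paths.

In the proofs of Theorems 1–3, we translate and rescale so that $x_0=0$ and $\rho=1$. This preserves costs and gives $\sigma^2=1/n$. Costs will be at most $En$, and $C$ denotes constants depending only on $c,\gamma,K,T,E$. The next two lemmas are proved in the Appendix.

**Lemma 1.** In these units, a lifted trajectory of cost at most $En$ satisfies
$$\sup_t(v_t+\|m_t\|)+\int_0^\tau\big(G_t(m_t,p_t)+\|p_t\|^2\big)dt\le C.$$
This remains true if a term $\epsilon_t\ge0$ with $\int\epsilon_t\,dt\le1$ is added to the right side of the inequality in (5).

A *relaxed trajectory* is defined like a lifted one, with $G_t(m_t,p_t)$ replaced by an arbitrary integrable function $D_t$.

**Lemma 2.** Let $\tilde X$ solve (1) with a drift $\tilde f\in\mathcal F_c$ and admissible $g$. Let $A$ be an event determined by $\tilde X_\tau$, with $\mathbb P(A)\ge e^{-\Lambda}$. There is a relaxed trajectory of cost at most $\Lambda$ with $m_t=\mathbb E(\tilde X_t\mid A)$ and
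$$D_t\ge\langle p_t-\tilde f(q,t),m_t-q\rangle-c\|m_t-q\|^2\quad\text{for all }q.\tag{6}$$

### B. Certificates of Linear Size

The function $G_t$ depends on all values of $f$. For one convex obstacle, only a few of them matter.

**Theorem 1.** Let Assumption 1 hold, and let $\tau\le T$ and $\Lambda\ge0$. Let $\mathcal U$ be a closed convex set disjoint from $\mathcal E_\tau(\Lambda)$. There are $2n+2$ probes such that every consistent drift, with every admissible $g$, satisfies
$$\mathbb P(\tilde X_\tau\in\mathcal U)<e^{-\Lambda}.$$

*Proof.* *1) A convex formulation.* For a relaxed trajectory, put
$$h=D+c\|m\|^2-\langle p,m\rangle,\qquad\zeta=(m,p,h).$$
Then
$$\Gamma_t(m,p;q)-D=\langle2cq-f(q,t),m\rangle-\langle q,p\rangle-h+\langle f(q,t),q\rangle-c\|q\|^2\tag{7}$$
is affine in $\zeta$. In terms of $S=v+\|m\|^2$, the variance inequality reads
$$\tfrac12\dot S\le cS+\tfrac12-h+a\sqrt v+\langle m,u\rangle.\tag{8}$$

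Let $\mathcal A\subset\mathcal Y=L^2\times L^2\times L^1$ consist of the $\zeta$ arising from relaxed trajectories with cost at most $\Lambda$ and $m_\tau\in\mathcal U$. If $\mathcal A$ is empty, Lemma 2 proves the theorem, so assume it is not.

The set $\mathcal A$ is convex. To see this, take two trajectories indexed by $i$, and let $\mathsf E$ denote a convex combination over $i$. Average $m,p,h,u$, and set
$$v=\mathsf E(v^i+\|m^i-m\|^2),\qquad a^2=\mathsf E\big((a^i)^2+\|u^i-u\|^2\big).$$
Then $S$ and the cost are also averaged. By Cauchy–Schwarz,
$$\mathsf E\big(a^i\sqrt{v^i}+\langle m^i,u^i\rangle\big)\le a\sqrt v+\langle m,u\rangle,$$
so (8) is preserved.

Define $\varphi_t(\zeta)=(G_t(m,p)-D)_+$ and $F(\zeta)=\int_0^\tau\varphi_t(\zeta_t)dt$. By (7), $F$ is convex. By (4), it is bounded on bounded subsets of $\mathcal Y$, and hence continuous.

*2) The infimum $F_*=\inf_{\mathcal A}F$ is positive.* Suppose $F(\zeta^j)\to0$ with $\zeta^j\in\mathcal A$. The corresponding trajectories satisfy (5) with the extra terms $\epsilon^j_t=\varphi_t(\zeta^j_t)$.

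By Lemma 1, the inputs are bounded in $L^2$. The functions $v^j$ are bounded and $(\dot v^j)_+$ is bounded in $L^1$, so their variations are bounded. Along a subsequence, the inputs converge weakly to $(p,u,a)$, $m^j\to m$ uniformly, and $v^j\to\bar v$ pointwise. In particular, $\sqrt{v^j}\to\sqrt{\bar v}$ in $L^2$.

The function $G_t(m,p)+c\|m\|^2-\langle p,m\rangle$ is convex with quadratic growth. Integrals of $G_t$ against bounded nonnegative weights are therefore lower semicontinuous along this subsequence. Passing to the limit in the integrated inequality gives
$$0\le\bar v_t\le v_t:=2\int_0^te^{2c(t-s)}\big(\tfrac12+a_s\sqrt{\bar v_s}-G_s(m_s,p_s)\big)ds.$$
Since $a\ge0$, the pair $(m,v)$ is a lifted trajectory. Its cost is at most $\Lambda$ and it ends in $\mathcal U$, a contradiction.

*3) Extracting the probes.* Separate the open strict epigraph of $F$ from $\mathcal A\times\{F_*\}$. Because $F$ is finite everywhere, this yields a continuous affine functional
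$$\ell(\zeta)=\int_0^\tau\langle\pi_t,\zeta_t\rangle dt-\ell_0$$
with $\ell\le F$ on $\mathcal Y$ and $\ell\ge F_*$ on $\mathcal A$. By (T3), $\ell_0\ge\int\varphi_t^*(\pi_t)dt$. Thus $\varphi^*_t(\pi_t)$ is finite almost everywhere.

By (7), $\varphi_t=\psi_t^*$, where $\psi_t$ is defined on $\mathbb R^{2n+1}$ by
$$\psi_t(0)=0,\qquad\psi_t(2cq-f(q,t),-q,-1)=c\|q\|^2-\langle f(q,t),q\rangle,$$
and equals $+\infty$ elsewhere. The last value is at least $\gamma\|q\|^2-K\|q\|$, while its argument has norm at most $C(1+\|q\|)$. Hence (T4) applies.

For almost every $t$, we obtain points $q_t^1,\dots,q_t^{2n+2}$ and weights $\lambda^i_t\ge0$ such that
$$\langle\pi_t,\zeta\rangle-\varphi_t^*(\pi_t)=\sum_i\lambda_t^i\big(\Gamma_t(m,p;q_t^i)-D\big)\quad\text{for all }\zeta.$$
By (T5), they can be chosen Borel in $t$ outside a null set. Extend the $q^i$ by zero to the rest of $[0,T]$. These are our probes.

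Suppose a consistent system has $\mathbb P(\tilde X_\tau\in\mathcal U)\ge e^{-\Lambda}$, and apply Lemma 2 to this event. The conditional mean at time $\tau$ lies in $\mathcal U$, so the resulting $\zeta$ belongs to $\mathcal A$. Consistency and (6) give
$$0<F_*\le\ell(\zeta)\le\int_0^\tau\sum_i\lambda_t^i\big(\Gamma_t(m_t,p_t;q_t^i)-D_t\big)dt\le0,$$
a contradiction. ∎

With $\tilde f=f$, Theorem 1 is a non-asymptotic bound of Freidlin–Wentzell type with no prefactor. The probability of a closed convex set is at most $e^{-J}$, where $J$ is the infimum of the costs of steering the lifted system into it.

## V. Lower Bound for Subexponential Certificates

We next show that every point of the lifted tube is a real threat. In high dimension, a Gaussian cloud is nearly orthogonal to all directions that the probes single out. We can therefore prescribe a new drift on the cloud, and (5) is the condition that keeps it compatible with the probed values.

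**Theorem 2.** Fix $c\in\mathbb R$ and $\gamma,K,T,E,\eta>0$. There are $\beta,L,n_0>0$ such that the following holds for $n\ge n_0$. Let $f$ satisfy Assumption 1, let $z\in\mathcal E_\tau(\Lambda)$ with $\tau\le T$ and $\Lambda\le En$, and let $|Q|\le e^{\beta n}$. Then there is an $L$-Lipschitz drift $\tilde f\in\mathcal F_c$ with
$$\tilde f(\cdot,t)=f(\cdot,t)\ \text{ on }\mathcal B(\beta\rho,q_t)\quad\text{for all }q\in Q,\ t\le T,$$
whose trajectory under $g=\sigma I_n$ satisfies
$$\mathbb P\big(\|\tilde X_\tau-z\|\le\eta\rho\big)\ge\tfrac34\min\{1,e^{\beta n-\Lambda}\}.$$

*Proof.* We choose small constants $\kappa$, $\alpha$, $\beta$ in that order, with $\kappa<1$ and $\kappa^{-2}\ge|c|+\gamma$. Constants $C_\kappa$ may also depend on $\kappa$. Add the constant probe $0$ to $Q$. Take a lifted trajectory that reaches $z$ at cost at most $\Lambda$, and abbreviate $G_t=G_t(m_t,p_t)$ and $b_t=p_t-f(m_t,t)$.

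*1) Regularizing the trajectory.* Let $c_\kappa=c-\kappa\gamma$ and $I=\{t\le\tau-\kappa:G_t\le1/\kappa\}$. Put
$$\hat p_t=f(m_t,t)+(1-\kappa)b_t\mathbf 1_I(t),\qquad\hat G_t=G_t\mathbf 1_I(t).$$
By (4), $\|\hat p_t\|\le C_\kappa$. Moreover,
$$\langle\hat p_t-f(x,t),m_t-x\rangle\le c_\kappa\|m_t-x\|^2+\hat G_t\quad\text{for all }x.\tag{9}$$
Off $I$, this follows from $f\in\mathcal F_{c-\gamma}$. On $I$, combine that inequality and the definition of $G_t$ with weights $\kappa$ and $1-\kappa$.

Multiply $(u,a)$ by a constant in $[0,1]$ so that its $L^2$ norm decreases by $\kappa$, or becomes zero if it was smaller than $\kappa$. The result $(\hat u,\hat a)$ has cost
$$\hat\Lambda\le(\Lambda-n\kappa^2/2)_+.\tag{10}$$
By Lemma 1, $[0,\tau]\setminus I$ has measure at most $C\kappa$. Cauchy–Schwarz then gives
$$\int_0^\tau(\|p-\hat p\|+\|u-\hat u\|)dt\le C\sqrt\kappa.\tag{11}$$

For $t\le\tau-\kappa$, define a new variance by
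$$\tfrac12\dot w=c_\kappa w+\tfrac12+\hat a\sqrt v-\hat G,\qquad w_0=C_1\kappa.$$
Subtracting (5) gives
$$\tfrac12(\dot w-\dot v)\ge c_\kappa(w-v)-\kappa\gamma v-(a-\hat a)\sqrt v.$$
The last two terms have $L^1$ norm at most $C\kappa$. Hence $w\ge v+\kappa$ for a suitable $C_1\ge1$ independent of $\kappa$. On this interval, set
$$k=\hat G/w-c_\kappa,\qquad\lambda=\hat a\sqrt v/w.$$
On the rest of $[0,\tau]$, set $k=\kappa^{-2}$ and $\lambda=0$, and continue $w$ by $\frac12\dot w=\frac12-kw$. Throughout $[0,\tau]$, we now have
$$\tfrac12\dot w=(\lambda-k)w+\tfrac12,\qquad(k+c_\kappa)w\ge\hat G,\qquad\lambda^2w\le\hat a^2,\tag{12}$$
together with $\kappa^2/2\le w\le C$ and $|k|\le2\kappa^{-2}$.

Also $w_\tau\le C\kappa$. Indeed, $w_\tau\le Ce^{-2/\kappa}+\kappa^2/2$ if $\tau\ge\kappa$, and $w_\tau\le w_0+\kappa^2/2$ otherwise.

*2) Constructing the drift.* Fix $t\le\tau$ and suppress it. Let $\mathcal N$ be the union of the open balls of radius $\alpha$ about the probes. Let $\mathcal G$ be the open set of vectors $y$ such that
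$$\big|\|y\|^2-w\big|<\alpha,\qquad|\langle y,\ell\rangle|<\alpha(1+\|\ell\|)$$
for all $\ell\in\{m-q,\ \hat p-f(q):q\in Q\}$. Prescribe
$$\tilde f=f\ \text{ on }\mathcal N,\qquad\tilde f(m+y)=\hat p-ky\ \text{ for }y\in\mathcal G.\tag{13}$$

We claim that for small $\alpha$ this map is well defined, is $C_\kappa$-Lipschitz, and satisfies (2) with constant $c-\kappa\gamma/2$. For two points of $\mathcal N$, this is Assumption 1. For two points of $m+\mathcal G$, it follows from $-k\le c_\kappa$.

For $x\in\mathcal N$ and $y\in\mathcal G$, put $d=m-x$ and $d'=\hat p-f(x)$. The two points differ by $d+y$, and their values differ by $d'-ky$. Since $x$ is within $\alpha$ of a probe,
$$\|d'-ky\|\le C_\kappa(1+\|d\|),\qquad|\langle y,d\rangle|+|\langle y,d'\rangle|\le C_\kappa\alpha(1+\|d\|).$$
For small $\alpha$, it follows that
$$\|d+y\|^2\ge\|d\|^2+w-C_\kappa\alpha(1+\|d\|)\ge\tfrac{\kappa^2}8(1+\|d\|)^2.\tag{14}$$
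This proves that the two domains are disjoint, and gives the Lipschitz bound. Next, (9) and (12) give
$$\begin{aligned}
&\langle d'-ky,d+y\rangle-c_\kappa\|d+y\|^2\\
&\quad=\big[\langle d',d\rangle-c_\kappa\|d\|^2\big]-(k+c_\kappa)\|y\|^2+\langle d',y\rangle-(k+2c_\kappa)\langle y,d\rangle\\
&\quad\le\hat G-(k+c_\kappa)w+C_\kappa\alpha(1+\|d\|)\le C_\kappa\alpha(1+\|d\|).
\end{aligned}$$
By (14), this is at most $\frac{\kappa\gamma}2\|d+y\|^2$ for small $\alpha$. The claim follows.

Let $c'=c-\kappa\gamma/4$. Let $L_1=C_\kappa$ bound the Lipschitz constant of $\tilde f(x)-c'x$, and set $\nu=\kappa\gamma/(2L_1^2)$. The map $H(x)=x+\nu(\tilde f(x)-c'x)$ is 1-Lipschitz, since
$$1-\nu\kappa\gamma/2+\nu^2L_1^2=1.$$
Extend $H$ by (T2) and put $\tilde f(x)=c'x+(H(x)-x)/\nu$. This extends (13), satisfies (2) with constant $c'$, and is Lipschitz with constant $L=\max\{K,|c'|+2/\nu\}$.

The domain in (13) is open, so agreement with (13) can be tested at rational points. Thus (T5), applied in $C(\mathbb R^n;\mathbb R^n)$, gives extensions that are Borel in $t$ outside a null set. On that null set, and for $t>\tau$, take $\tilde f=f$.

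*3) Following the lifted trajectory.* On an auxiliary probability space, take a Brownian motion $B$ and an independent $y_0\sim N(0,w_0I_n/n)$. Solve
$$dy=(\lambda-k)y\,dt+n^{-1/2}dB.$$
By (12), $y_t\sim N(0,w_tI_n/n)$. Define
$$V_t=B_t+\sqrt n\int_0^t(\hat u+\lambda y)ds,\qquad dZ=\tilde f(Z,t)dt+n^{-1/2}dV,\quad Z_0=0.$$
Put $Y=m+y$ and $R=\hat p-ky-\tilde f(Y,t)$. Then
$$\tfrac d{dt}(Y-Z)=\tilde f(Y,t)-\tilde f(Z,t)+(p-\hat p)+(u-\hat u)+R.$$
By (2) and (11),
$$\|Z_\tau-z\|\le\|y_\tau\|+C\Big(\|y_0\|+\sqrt\kappa+\int_0^\tau\|R_t\|dt\Big).\tag{15}$$

The residual $R_t$ vanishes when $y_t\in\mathcal G_t$, and its norm is always at most $C_\kappa(1+\|y_t\|)$. For small $\beta$, Gaussian and chi-square tail bounds give
$$\mathbb P(y_t\notin\mathcal G_t)\le10e^{\beta n-n\alpha^2/C}\le10e^{-2\beta n}.$$
By Cauchy–Schwarz, $\mathbb E\int\|R_t\|dt\le C_\kappa e^{-\beta n}$. Also, $\mathbb P(\|y_t\|^2>2w_t)\le e^{-n/8}$ for $t=0,\tau$.

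Take $\beta<\min\{1/8,\kappa^2/2,\alpha/2\}$. Markov's inequality and (15) show that $\|Z_\tau-z\|\le C_2\sqrt\kappa$ with probability at least $1-C_\kappa e^{-\beta n}$. The constant $C_2$ does not depend on $\kappa$, so we may choose $\kappa$ with $C_2\sqrt\kappa\le\eta$. Then
$$P':=\mathbb P(\|Z_\tau-z\|\le\eta)\ge1-C_\kappa e^{-\beta n}.$$

*4) Returning to Wiener noise.* By (T1) and (12), the law of $V$ has relative entropy at most
$$\frac n2\int_0^\tau(\|\hat u\|^2+\lambda^2w)dt\le\hat\Lambda.$$
The same measurable map produces $Z$ from $V$ and $\tilde X$ from $W$. Let $P$ be the probability in the theorem, and let $\mathsf h$ be the binary entropy. The data processing inequality gives
$$\hat\Lambda\ge P'\log(1/P)-\mathsf h(P').$$
Since $\hat\Lambda\le En$ and $1-P'$ is exponentially small, $\log(1/P)\le\hat\Lambda+\log(4/3)$ for large $n$. Now apply (10). ∎

**Remark 1.** If $f$ is $C^1$ in $x$, then $\tilde f$ can be taken $C^1$, so it lies in the class of [1]. Let $\omega$ be a smooth cutoff supported in $\mathcal N$ and equal to one within $\alpha/2$ of the probes. Replace $\tilde f$ by $\omega f+(1-\omega)\bar f$, where $\bar f$ is a mollification of $\tilde f$. The matrix measure is then at most $c'+\|\nabla\omega\|_\infty\|\bar f-\tilde f\|_\infty$. A sufficiently fine mollification keeps this below $c$ and adds at most $\sqrt\kappa$ to (15).

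## VI. Applications to Safety Verification

### A. The Threshold for Trajectory-Level Certificates

Combining the two theorems answers Problem 1 for safe sets given by convex obstacles.

**Theorem 3.** Fix $c\in\mathbb R$, $\gamma,K,T,E>0$ and $\eta\in(0,1)$. There are $\beta,C_0>0$ such that the following holds for all $n\ge C_0$, all $f$ satisfying Assumption 1, and all $\delta\in[e^{-En},1/2]$.

1. Suppose the complement of $\mathcal C$ is a union of $M\le e^{\beta n}$ convex sets. If $\mathcal E_{\delta,t}\subseteq\mathcal C\ominus\mathcal B(\eta\rho)$ for all $t\le T$, then $(\mathcal C,\delta)$ has a certificate with at most $C_0Mn^2$ probes.
2. For any Borel set $\mathcal C$, if $\mathcal E_{\delta,t}\not\subseteq\mathcal C\oplus\mathcal B(\eta\rho)$ for some $t\le T$, then $(\mathcal C,\delta)$ has no certificate with at most $e^{\beta n}$ probes.

*Proof.* Let $\beta_0\le1$ be given by Theorem 2 with $E+1$ and $\eta/3$. Set $\beta=\beta_0/4$ and $\Lambda=\log(1/\delta)$.

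For part 2, some ball of radius $\eta$ centered in $\mathcal E_{\delta,t}$ is disjoint from $\mathcal C$. Theorem 2 gives a consistent system that fails with probability at least $\frac34\min\{1,\delta e^{\beta_0n}\}>\delta$.

For part 1, we first show that
$$\mathcal E_t(\Lambda+2\beta n)\subseteq\mathcal E_t(\Lambda)\oplus\mathcal B(\eta/3).\tag{16}$$
Otherwise, some $z$ in the left side has $\mathcal B(\eta/3,z)$ disjoint from $\mathcal E_t(\Lambda)$. By Theorem 1, $2n+2$ probes force the probability of this ball below $\delta$. By Theorem 2, some consistent system gives it probability at least $\frac34\min\{1,\delta e^{2\beta n}\}\ge\delta$. This is a contradiction.

Let $\mathcal U_1,\dots,\mathcal U_M$ be the closed $\eta/3$-neighborhoods of the obstacles. By (16), they miss $\mathcal E_t(\Lambda+2\beta n)$ for all $t$. For each $\mathcal U_j$ and each grid time $iT/N$, $1\le i\le N$, take the probes of Theorem 1. Add the constant probes $0$ and $\pm2R\sqrt n\,e_l$, where $e_1,\dots,e_n$ is the standard basis. We choose $R$ and $N$ below.

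Consider any consistent system. The probe at $0$ gives
$$\langle\tilde f(x,t),x\rangle\le c\|x\|^2+K\|x\|.$$
By Itô's formula, $(1+\|\tilde X_t\|^2)^{1/2}$ has drift at most $C$ times itself, and its martingale part has quadratic variation at most $t/n$. Grönwall's inequality and the exponential martingale inequality give a constant $R\ge2$ with
$$\mathbb P\big(\sup_{t\le T}\|\tilde X_t\|>R-1\big)\le\delta/2.$$

For $\|x\|\le R$, one of the axis probes $q$ satisfies $-\langle\tilde f(x,t),q\rangle\ge2R\|\tilde f(x,t)\|$. Therefore
$$R\|\tilde f(x,t)\|\le\langle\tilde f(x,t),x-q\rangle\le\langle f(q,t),x-q\rangle+c\|x-q\|^2\le Cn.$$

Let $\theta$ be the hitting time of the closure of the unsafe set. Take $N=\lceil C'n\rceil$, with $C'$ large depending also on $\eta$. Condition on the past at time $\theta$, on the event $\{\theta\le T,\ \|\tilde X_\theta\|\le R-1\}$.

By Doob's inequality, the noise increment stays below $\eta/6$ until the next grid time with probability at least $1-36T/(N\eta^2)\ge1/2$. While the state remains in $\mathcal B(R)$, the drift contributes at most $CnT/N\le\eta/6$. So, with conditional probability at least $1/2$, the state stays in $\mathcal B(R)$ and lies in some $\mathcal U_j$ at that grid time. For large $n$, we conclude that
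$$\mathbb P(\theta\le T)\le\delta/2+2NM\delta e^{-2\beta n}\le\delta.$$
The number of probes is at most $(2n+2)NM+2n+1$. ∎

Part 1 asserts that a small certificate exists. It does not bound the time needed to find one.

### B. Comparison with the Probabilistic Tube

The radius (3) solves a scalar control problem. The proof is in the Appendix.

**Lemma 3.** Let $P\ge0$ be absolutely continuous, with $P_0=0$ and
$$\tfrac12\dot P\le cP+\tfrac12\rho^2+a\sqrt P,\qquad\frac1{2\sigma^2}\int_0^\tau a^2dt\le\log(1/\delta).$$
Then $P_\tau\le(r^*_{\delta,\tau})^2$. Equality is attained by some $P$ and $a\ge0$.

**Proposition 2.** Under Assumption 1, the following hold for $\delta\in(0,1)$ and $\tau\le T$.

1. We always have $\mathcal E_{\delta,\tau}\subseteq\mathcal B(r^*_{\delta,\tau},x_\tau)$.
2. If also $\langle f(x,t)-f(y,t),x-y\rangle\ge(c-\bar\gamma)\|x-y\|^2$ for all $x,y,t$, then
$$\mathcal E_{\delta,\tau}\subseteq\mathcal B\Big(s_\tau\sqrt{2\log(1/\delta)}+\sqrt{2\bar\gamma\tau}\,r^*_{\delta,\tau},\ x_\tau\Big).$$
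3. If $f(x,t)=-kx$ with $k>-c$, and $x_0=0$, then for every $h\in(0,\tau)$,
$$\mathcal E_{\delta,\tau}\supseteq\mathcal B\Big(e^{ch}\sqrt{1-e^{-2(k+c)h}}\;r^*_{\delta,\tau-h}\Big).$$

*Proof.* 1) Use $G_t\ge\Gamma_t(m,p;x_t)$ in (5). Then $P=\|m_t-x_t\|^2+v$ satisfies the hypotheses of Lemma 3 with input $(\|u\|^2+a^2)^{1/2}$.

2) As in (4), we have $G_t\ge\|b_t\|^2/(4\bar\gamma)$. Apply Lemma 3 to $P_t=v_t+2\int_0^te^{2c(t-s)}G_s\,ds$ to obtain
$$\int_0^\tau e^{2c(\tau-t)}\|b_t\|^2dt\le2\bar\gamma(r^*_{\delta,\tau})^2.$$
By (2), $\|m_\tau-x_\tau\|\le\int_0^\tau e^{c(\tau-t)}(\|b_t\|+\|u_t\|)dt$. Cauchy–Schwarz gives the claim.

3) Here $G=\|b\|^2/(4(k+c))$. Keep $m=p=u=0$ until time $\tau-h$, and use Lemma 3 to reach $v=R^2$ with $R=r^*_{\delta,\tau-h}$. Then set $u=a=0$ and, for any vector $\ell$ with $\|\ell\|\le1$, take
$$b_{\tau-h+s}=\frac{2(k+c)R\,e^{(k+2c)s}}{\sqrt{e^{2(k+c)h}-1}}\,\ell,\qquad0\le s\le h.$$
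The solution of $\frac12\dot v=cv-G$ satisfies
$$e^{-2cs}v_{\tau-h+s}=R^2\Big(1-\|\ell\|^2\frac{e^{2(k+c)s}-1}{e^{2(k+c)h}-1}\Big)\ge0.$$
Integrating $\dot m=-km+b$ gives $m_\tau=Re^{ch}\sqrt{1-e^{-2(k+c)h}}\,\ell$. ∎

By part 2, when $\bar\gamma T$ and $\log(1/\delta)/n$ are small, convex obstacles can be certified with an arbitrarily small fraction of the depth used in [1]. By part 3, no such gain holds in general.

**Corollary 1.** Fix $c\in\mathbb R$, $T,E>0$ and $\eta\in(0,1)$. There are $k,\beta>0$ such that the following holds for all large $n$ and all $\delta\in[e^{-En},1/2]$. Let $f(x,t)=-kx$ and $x_0=0$, and let
$$\mathcal C_\pm=\{x:\langle e_1,x\rangle\le(1\pm\eta)r^*_{\delta,T}\}.$$
The system is safe on both sets with $1-\delta$ guarantee. One probe certifies $\mathcal C_+$, whereas every certificate for $\mathcal C_-$ has more than $e^{\beta n}$ probes.

*Proof.* Proposition 1 certifies $\mathcal C_+$. If $c\ge0$, use its first radius. If $c<0$, use its second radius with $\Delta=T/n$ and the optimal $\varepsilon$, which is at most $(1+o(1))r^*_{\delta,T}$.

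Applied with the true rate $-k$, the second radius is $O(\rho/\sqrt k)$ for large $n$. On the other hand, $r^*_{\delta,T}\ge s_T\sqrt n$, a fixed multiple of $\rho$. Hence the system is safe on $\mathcal C_-$ when $k$ is large.

Finally, take $h=k^{-1/2}$ in part 3 of Proposition 2. For large $k$, it gives $(1-\eta/2)r^*_{\delta,T}e_1\in\mathcal E_{\delta,T}$. The distance from this point to $\mathcal C_-$ is at least a fixed multiple of $\rho$, so part 2 of Theorem 3 applies. ∎

## VII. Numerical Example

The constants in Theorem 2 are not explicit, and its drift varies in time. The following example has explicit constants, and its drift is time-invariant when the probes are sample points. It uses the classical distance-to-the-samples construction [6].

Let $n=101$, $c=-1$, $g=\sqrt2I_n$, $T=5$ and $x_0=0$. Write $x=(\xi,y)\in\mathbb R\times\mathbb R^{100}$, and take
$$f(\xi,y)=(-2\xi,-100y),\qquad\mathcal C=\{\xi\le5\}.$$
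The variable $\xi_t$ is centered Gaussian with variance below $1/2$. The boundary is therefore always more than seven standard deviations away.

**Proposition 3.** For this system and any $\delta\le1/2$, every certificate for $(\mathcal C,\delta)$ has more than $10^{19}$ probes.

*Proof.* Given $N\le10^{19}$ probes, let $d_t(y)$ be the distance from $y$ to the set consisting of $0$ and the $y$-components of the probes at time $t$. Define
$$\tilde f(\xi,y,t)=\big(-2\xi+2\sqrt{99}\,d_t(y),\ -100y\big).$$
This drift agrees with $f$ on the probes. It lies in $\mathcal F_{-1}$ because its increments satisfy
$$\langle\Delta\tilde f,\Delta x\rangle+\|\Delta x\|^2\le-\big(|\Delta\xi|-\sqrt{99}\|\Delta y\|\big)^2.$$

Under $\tilde f$, we have $y_t\sim N(0,\varsigma_t^2I_{100})$ with $\varsigma_t^2=(1-e^{-200t})/100$. The Gaussian rate–distortion bound [20, Chapter 10] gives
$$\mathbb E\,d_t(y_t)^2\ge100\varsigma_t^2(N+1)^{-1/50}\ge41.6\,\varsigma_t^2.$$
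The Gaussian Poincaré inequality gives $\operatorname{Var}d_t(y_t)\le\varsigma_t^2$. Hence $\mathbb E\,d_t(y_t)\ge0.637$ for $t\ge1$.

Now $\xi_5$ is the sum of $2\sqrt{99}\int_0^5e^{-2(5-t)}d_t(y_t)dt$ and an independent centered Gaussian of variance below $1/2$. Thus
$$\mathbb E\xi_5\ge0.637\sqrt{99}(1-e^{-8})>6.3.$$
Minkowski's inequality gives $\operatorname{Var}\xi_5\le0.99+0.5<1.5$. By Cantelli's inequality,
$$\mathbb P(\xi_5\le5)\le\frac{1.5}{1.5+1.3^2}<\frac12.\qquad∎$$

## VIII. Conclusion

For high-dimensional continuous-time systems satisfying Assumption 1, on a fixed horizon and with $\log(1/\delta)=O(n)$, the lifted tube marks the limit of what subexponentially many probes can certify about convex obstacles. It is never larger than the optimized tube of [1], and is sometimes far smaller. For strongly stable linear systems, it nearly fills the ball of radius $r^*_{\delta,T}$ at the terminal time. The leading constant of the erosion depth in [1] is therefore optimal in this model. Discrete-time systems and horizons that grow with $n$ are not treated here.

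## References

[1] Z. Liu, S. Jafarpour, and Y. Chen, "Safety verification of nonlinear stochastic systems via probabilistic tube," arXiv:2503.03328, 2025.

[2] S. Jafarpour, Z. Liu, and Y. Chen, "Probabilistic reachability analysis of stochastic control systems," arXiv:2407.12225, 2024.

[3] Z. Liu, L. Ma, H. Yu, and Y. Chen, "Concentration of stochastic system trajectories with time-varying contraction conditions," arXiv:2604.01403, 2026.

[4] Q.-C. Pham, B. Mallein, and J.-J. Slotine, "Tight estimates of exit and containment probabilities for nonlinear stochastic systems," arXiv:1910.03724, 2019.

[5] C. Fan, J. Kapinski, X. Jin, and S. Mitra, "Simulation-driven reachability using matrix measures," *ACM Trans. Embed. Comput. Syst.*, vol. 17, 2017.

[6] A. G. Sukharev, "Optimal numerical integration formulas for some classes of functions of several variables," *Soviet Math. Dokl.*, vol. 20, 1979.

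[7] I. Bárány and Z. Füredi, "Computing the volume is difficult," *Discrete Comput. Geom.*, vol. 2, 1987.

[8] T. Müller-Gronbach and L. Yaroslavtseva, "On hard quadrature problems for marginal distributions of SDEs with bounded smooth coefficients," arXiv:1603.08686, 2016.

[9] J. Liu, I. Tabbara, H. Sibai, and E. Mallada, "Fundamental limits of sampling-based reachability: Geometry and flow distortion," arXiv:2610.40473, 2026.

[10] S. Fitzpatrick, "Representing monotone operators by convex functions," *Proc. Centre Math. Anal. Austral. Nat. Univ.*, vol. 20, 1988.

[11] R. S. Burachik, C. A. Sagastizábal, and B. F. Svaiter, "ε-Enlargements of maximal monotone operators: Theory and applications," in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*. Kluwer, 1999.

[12] A. Răşcanu and E. Rotenstein, "The Fitzpatrick function – a bridge between convex analysis and multivalued stochastic differential equations," arXiv:0809.4447, 2008.

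[13] I. Csiszár, "Sanov property, generalized I-projection and a conditional limit theorem," *Ann. Probab.*, vol. 12, 1984.

[14] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Math. J.*, vol. 29, 1962.

[15] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 49, 2013.

[16] M. D. Kirszbraun, "Über die zusammenziehende und Lipschitzsche Transformationen," *Fund. Math.*, vol. 22, 1934.

[17] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Springer, 1998.

[18] J.-B. Hiriart-Urruty and C. Lemaréchal, *Convex Analysis and Minimization Algorithms II*. Springer, 1993.

[19] C. Castaing and M. Valadier, *Convex Analysis and Measurable Multifunctions*. Springer, 1977.

[20] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

## Appendix

### A. Proof of Lemma 1

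The cost bound gives $\int(\|u\|^2+a^2)dt\le2E$. From (5),
$$\tfrac12\dot v+G_t\le(|c|+\tfrac12)v+\tfrac12+\tfrac12a^2+\epsilon_t.$$
Since $G_t\ge0$, Grönwall's inequality bounds $v$. Integrating and using $v_\tau\ge0$ bounds $\int G_t\,dt$, and (4) then bounds $b$ in $L^2$. Finally, $\dot m=f(m,t)+b+u$ and $\|f(m,t)\|\le K(1+\|m\|)$. These bound $m$ uniformly, and hence $p$ in $L^2$. ∎

### B. Proof of Lemma 2

The measure $\mathbb Q=\mathbb P(\cdot\mid A)$ has bounded density and relative entropy $\log(1/\mathbb P(A))\le\Lambda$. By (T1), under $\mathbb Q$,
$$d\tilde X=(\tilde f(\tilde X,t)+\xi)dt+g_t(\tilde X)dB,\qquad\frac1{2\sigma^2}\mathbb E_{\mathbb Q}\int_0^\tau\|\xi\|^2dt\le\Lambda,$$
where $B$ is a Brownian motion and $\xi=g_t(\tilde X)\phi$. With all expectations under $\mathbb Q$, define
$$m=\mathbb E\tilde X,\quad v=\mathbb E\|\tilde X-m\|^2,\quad p=\mathbb E\tilde f(\tilde X,t),\quad u=\mathbb E\xi,\quad a^2=\mathbb E\|\xi-u\|^2,$$
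$$D=cv-\mathbb E\langle\tilde f(\tilde X,t)-p,\tilde X-m\rangle.$$
The moments of $\tilde X$ are finite because the density is bounded. We have $\dot m=p+u$, and the cost is at most $\Lambda$. Itô's formula gives
$$\tfrac12\dot v=cv-D+\mathbb E\langle\xi-u,\tilde X-m\rangle+\tfrac12\mathbb E\operatorname{tr}(gg^\top)\le cv-D+a\sqrt v+\tfrac12\rho^2.$$
Taking expectations in (2) for $\tilde f$, at the points $\tilde X_t$ and $q$, yields
$$\langle p-\tilde f(q,t),m-q\rangle+cv-D\le c\|m-q\|^2+cv,$$
which is (6). ∎

### C. Proof of Lemma 3

Assume $\tau>0$ and let $\Theta=e^{-2c\tau}s_\tau^2$. Use the time variable $\theta=\sigma^2\Theta^{-1}\int_0^te^{-2cs}ds\in[0,1]$, and set
$$\bar P=e^{-2ct}P/\Theta,\qquad\bar a=ae^{ct}\sqrt\Theta/\sigma^2.$$
Then $\bar P(1)=P_\tau/s_\tau^2$, and the hypotheses become
$$\bar P'\le n+2\bar a\sqrt{\bar P},\qquad\int_0^1\bar a^2d\theta\le2\log(1/\delta).$$
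For $\lambda=1/(\varepsilon^{-2}-1+\theta)$, we have
$$(\lambda\bar P)'\le-\lambda^2\bar P+n\lambda+2\lambda\bar a\sqrt{\bar P}\le n\lambda+\bar a^2.$$
Integration gives $\bar P(1)\le\varepsilon_1n+\varepsilon_2\log(1/\delta)$, which proves the bound.

For equality, take $\varepsilon^2=1-1/\chi$, $\bar P=n\theta(1+(\chi-1)\theta)$ and $\bar a=\lambda\sqrt{\bar P}$. Both differential inequalities are then equalities. Hence $\bar P(1)=n\chi$ and
$$\int_0^1\bar a^2d\theta=n(\chi-1-\log\chi)=2\log(1/\delta).\qquad∎$$
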